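# The Power of Clairvoyance in Convex Control with Gaussian Input Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much cheaper is it to regulate a linear system when the noise is known in advance? Goel and Hassibi answered this question for quadratic costs. We study it for every nonnegative closed convex state cost that vanishes at the origin, hard constraints included. We assume that the control cost is the input energy and that isotropic white Gaussian noise is added to the input.

In continuous time, we bound the optimal online cost by a universal multiple of the optimal offline cost integrated over dilations of the state cost, and we prove a converse for even costs. For state costs that are finite near the origin, this yields prophet inequalities for the long-run average cost. For a chain of $r$ integrators with a convex cost on the position, the online cost is at most $10r$ times the offline cost in every dimension, and no factor below $2r$ is possible. For any $n$-state system without exponentially unstable modes and any even cost $V$, the online cost is at most $O(n\log 2n)$ times the offline cost for $V(2\,\cdot)$, which is tight up to the logarithm. We also obtain a dimension-free constant for the discrete-time Gaussian random walk, when the cost is even and the controller sees the current disturbance.

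## 1 Introduction

We consider a linear system which starts at $x_0=0$ and obeys
$$dx_t=Ax_t\,dt+B\,(u_t\,dt+dW_t). \tag{1}$$
Here $x_t\in\mathbb R^n$ is the state, $u_t\in\mathbb R^m$ is the control, and $W$ is a standard Brownian motion. Over a horizon $T$ the controller pays
$$\int_0^T \Big(V(x_t)+\tfrac12|u_t|^2\Big)\,dt. \tag{2}$$
The state cost $V:\mathbb R^n\to[0,\infty]$ is convex and lower semicontinuous, with $V(0)=0$. Infinite values express constraints on the state. Two policies are of interest:

1. The **optimal online** policy minimizes the expectation of (2) using only the noise observed so far. We write $J_{\rm on}(V)$ for its long-run average cost.
2. The **optimal offline** policy is shown the whole noise path and then minimizes (2). We write $J_{\rm off}(V)$ for its expected long-run average cost.

The gap between the two is the value of a perfect forecast. It also measures the quality of the simplest lower bound in stochastic control, in which one samples the noise and solves a deterministic convex program.

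Goel and Hassibi (2020) computed this gap for the discrete-time Linear Quadratic Regulator (LQR). They noted that their offline solution is built from the online one, much as a smoother is built from a filter, and they proposed measuring online policies by their ratio to the offline cost. Their computation rests on the Riccati equation. For a general convex $V$ neither policy has a closed form, and the online problem is a Hamilton–Jacobi–Bellman equation in $n$ variables. One might expect the ratio to grow with the dimension, or with the distance of $V$ from a quadratic. We show that it obeys bounds which are uniform in $V$, and for integrator chains uniform in the dimension as well.

### 1.1 Contributions of this paper

Write $V_s(x)=V(sx)$. Let $\mathrm{ON}_T$ and $\mathrm{OFF}_T$ be the optimal expected online and offline costs over the horizon $T$.

First, in Section 5 we relate the two costs for every system (1), every horizon and every $V$ (Theorem 6):
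$$\mathrm{ON}_T(V)\le 19\int_0^2 \mathrm{OFF}_T(V_s)\,\frac{ds}{s}.$$
If $V$ is even, then also $\mathrm{ON}_T(V)\ge\frac23\int_0^1 \mathrm{OFF}_T(V_s)\,ds/s$. This is an approximate counterpart, for convex control, of the fact that filtering error is smoothing error averaged over the signal-to-noise ratio.

Second, in Section 6.1 we prove a dimension-free prophet inequality (Theorem 7). Suppose the input drives the $r$-th derivative of a position in $\mathbb R^d$, and $V$ depends on the position and is finite near the origin. Then
$$J_{\rm off}(V)\le J_{\rm on}(V)\le 10\,r\,J_{\rm off}(V).$$
No symmetry, smoothness, strong convexity or growth condition is needed. A quadratic cost gives the ratio $2r$, so the bound is optimal within a factor of five. In Section 6.2 we deduce a dimension-free bound for the discrete-time Gaussian random walk with an even cost, for controllers that see the current disturbance (Theorem 8).

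Third, in Section 6.3 we treat arbitrary pairs $(A,B)$ (Theorem 9). If $V$ is even and finite near the origin, then
$$J_{\rm on}(V)\le Cn\log(2n)\,J_{\rm off}(V_2)+Cn\alpha.$$
Here $C$ is universal, and $\alpha$ is the largest real part of an eigenvalue of $A$, or zero if that is negative. The first coefficient is optimal up to the logarithm, and the additive term is optimal up to a constant.

The proofs share one idea. An online controller can reproduce any distribution of trajectories, at an energy equal to its relative entropy. It cannot simply reproduce the offline trajectories, which may press against the constraints and so have infinite relative entropy. We therefore average the offline solutions for a continuum of dilated costs. Convexity controls the state cost of this average, and we show that the offline costs also control its Jacobian determinant, and hence its entropy.

Our costs are much more general than those of Goel and Hassibi, but our noise is less general: it is Gaussian and enters through the input. We do not determine the best constant in Theorem 7, or whether the logarithm in Theorem 9 is needed.

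## 2 Related work

### 2.1 Optimal control and estimation

The model (1)–(2) belongs to the setting of path-integral control (Kappen, 2005). We use the following description of its online policies, due to Föllmer (1985); see also Boué and Dupuis (1998) and Lehec (2013). Let $\gamma$ be Wiener measure on $[0,T]$ and let $H(\cdot\,|\,\gamma)$ denote relative entropy.

**Theorem 1 (Föllmer).** *If $u$ is adapted to a filtration in which $W$ is a Brownian motion, then the law $\nu$ of $W+\int_0^\cdot u_t\,dt$ satisfies $H(\nu\,|\,\gamma)\le\frac12\mathbb E\int_0^T|u_t|^2dt$. Conversely, every $\nu$ of finite relative entropy arises in this way, with equality, on a suitable filtered probability space.*

For quadratic costs, Yu et al. (2020) interpolate between the online and offline policies by allowing finite previews. Hassibi, Hajar and Ghane (2025) obtain explicit online controllers for structured families of non-quadratic convex costs. In estimation, Guo, Shamai and Verdú (2005) proved the identity between filtering and averaged smoothing errors which motivates the form of Theorem 6.

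### 2.2 Online learning and competitive analysis

Work on online control with convex costs mostly bounds regret against a class of causal policies; see Agarwal et al. (2019) and Xu (2026). For quadratic costs and adversarial noise, the optimal regret and competitive ratio against the offline policy are known (Sabag et al., 2021; Goel and Hassibi, 2021).

The random walk of Section 6.2 is a stochastic instance of smoothed online convex optimization with squared movement costs. Against an adversary, the optimal competitive ratio for that problem diverges as the strong convexity parameter tends to zero (Goel et al., 2019). Bhuyan, Mukherjee and Wierman (2024) study a stochastic version with quadratic costs.

### 2.3 Prophet inequalities and taut strings

Bounds on the ratio of expected online and offline values go back to Krengel and Sucheston (1978). Versions for cost minimization appear in Qin et al. (2019) and Livanos and Mehta (2022).

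The closest predecessor of Theorem 7 is the work of Lifshits and Setterqvist (2015). They compare the adaptive and non-adaptive energies needed to stay within a fixed distance of a scalar Brownian motion. This is our problem with $r=d=1$ and an interval constraint, and their simulations indicate a ratio of about six. Ibragimov, Kabluchko and Lifshits (2019) treat related problems with quadratic penalties. We know of no earlier bound that is uniform over convex costs and dimensions.

The trivial inequality $\mathrm{OFF}_T\le\mathrm{ON}_T$ is a dual form of the transportation inequality of Talagrand (1996), so Theorem 6 can be read as a converse to that inequality for convex functions. The Gaussian change of variables used in Section 4 is classical (Ramer, 1974; Feyel and Üstünel, 2004). Our contribution there is the choice of the map and the bound on its determinant.

## 3 Model and preliminaries

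### 3.1 Control setting

Let $\Omega$ be the Banach space of continuous paths $\omega:[0,T]\to\mathbb R^m$ with $\omega_0=0$. We identify a control $u$ with the path $h=\int_0^\cdot u_t\,dt$ and write $|h|^2=\int_0^T|u_t|^2dt$. The paths with $|h|<\infty$ form the Cameron–Martin space $\mathcal H$. The state under the control $h$ is $x[W+h]$, where
$$x[\omega]_t=B\omega_t+\int_0^tAe^{A(t-\tau)}B\omega_\tau\,d\tau .$$

A *cost functional* is a convex, lower semicontinuous $F:\Omega\to[0,\infty]$ with $F(0)=0$. Our main example is $F(\omega)=\int_0^TV(x[\omega]_t)\,dt$. The definition also covers time-varying systems and terminal costs. Define
$$\mathrm{ON}(F)=\inf_{h\text{ adapted}}\mathbb E\Big[F(W+h)+\tfrac12|h|^2\Big],\qquad \mathrm{OFF}(F)=\mathbb E\inf_{h\in\mathcal H}\Big[F(W+h)+\tfrac12|h|^2\Big].$$
Adaptedness is meant as in Theorem 1, so private randomness is allowed. It gives no advantage, because replacing $h$ by $\mathbb E[h\,|\,W]$ does not increase the cost. Theorem 1 and the Gibbs variational principle give
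$$\mathrm{ON}(F)=-\log\mathbb E\,e^{-F(W)}. \tag{3}$$

When $F$ comes from a state cost $V$, we write $\mathrm{ON}_T(V)$ and $\mathrm{OFF}_T(V)$, and we set
$$J_{\rm on}(V)=\limsup_{T\to\infty}\frac{\mathrm{ON}_T(V)}T,\qquad J_{\rm off}(V)=\limsup_{T\to\infty}\frac{\mathrm{OFF}_T(V)}T .$$
A control cost $\frac12u^\top Ru$ with input noise covariance proportional to $R^{-1}$ reduces to this model by changing the input coordinates and rescaling $V$.

### 3.2 Notation and terminology

We write $F_s(\omega)=F(s\omega)$, which is nondecreasing in $s\ge0$. We call $F$ *even* if $F(-\omega)=F(\omega)$. We call it *quadratic* if $F(\omega)=\frac12\|\mathcal L\omega\|^2$ for a continuous linear map $\mathcal L$ into a Hilbert space. The letter $g$ denotes a standard Gaussian vector, and $C$ denotes a universal constant whose value may change.

Let $\mathrm{OFF}^\sigma(F)$ be the offline cost when the noise is $\sigma W$. Substituting $\sigma h$ for $h$ shows that
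$$\mathrm{OFF}^\sigma(F)\le\sigma^2\,\mathrm{OFF}(F_\sigma)\qquad(\sigma\ge1). \tag{4}$$

### 3.3 Reduction to finite dimensions

Call a cost functional *simple* if it equals $f\circ\pi$, where $\pi:\Omega\to\mathbb R^D$ is continuous and linear, $\pi(W)$ is standard Gaussian, and $f$ is convex and Lipschitz. The coordinates of $\pi$ are then orthonormal as functionals on $\mathcal H$, so $\min\{|h|:\pi h=v\}=|v|$. Hence
$$\mathrm{ON}(f\circ\pi)=-\log\mathbb E\,e^{-f(g)},\qquad \mathrm{OFF}^\sigma(f\circ\pi)=\mathbb E\min_{y\in\mathbb R^D}\Big[f(y)+\tfrac12|y-\sigma g|^2\Big].$$

**Lemma 2.** *Every cost functional $F$ is the increasing limit of simple ones, which can be chosen even if $F$ is even. For any such sequence $F^N$ we have $\mathrm{ON}(F^N)\uparrow\mathrm{ON}(F)$ and $\mathrm{OFF}^\sigma(F^N)\uparrow\mathrm{OFF}^\sigma(F)$.*

*Proof.* Since $\Omega$ is separable, $F$ is the supremum of countably many continuous affine functions $\ell_i$. Put $F^N=\max(0,\ell_1,\dots,\ell_N)$, and include the functions $\ell_i(-\,\cdot)$ if $F$ is even. Orthonormalizing the linear parts in $L^2(\gamma)$ gives $\pi$.

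The online costs converge by (3). For the offline costs, fix $\omega$ and let $c$ be the increasing limit of $\min_h[F^N(\omega+h)+\frac12|h|^2]$. If $c<\infty$, the sets $\{h:F^N(\omega+h)+\frac12|h|^2\le c\}$ are nonempty, nested and weakly compact in $\mathcal H$. A common point satisfies $F(\omega+h)+\frac12|h|^2\le c$. Thus the minima converge for every $\omega$, and monotone convergence finishes the proof. ∎

## 4 The optimal offline policy

### 4.1 The structure of the optimal offline policy

For a convex Lipschitz function $f$ on $\mathbb R^D$, let
$$M(x)=\min_y\Big[f(y)+\tfrac12|y-x|^2\Big],$$
and let $p(x)$ be the minimizer. The offline policy replaces the noise $g$ by $p(g)$ and pays $M(g)$.

These are the Moreau envelope and the proximal map of $f$ (Moreau, 1965). The function $M$ is convex and differentiable, with $\nabla M(x)=x-p(x)$. The map $p$ is 1-Lipschitz and is the gradient of a convex function. Its Jacobian therefore exists almost everywhere, is symmetric, and satisfies $0\preceq\nabla p\preceq I$.

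The Jacobian may be singular. However, the number of directions that $p$ collapses is controlled by the offline cost at a slightly higher noise level.

**Lemma 3.** *For every $\sigma>1$,*
$$\mathbb E\operatorname{Tr}\big(I-\nabla p(g)\big)\le\frac{\mathbb E M(\sigma g)-\mathbb EM(g)}{\sigma-1}.$$

*Proof.* By Gaussian integration by parts, the left side equals $\mathbb E\langle g,g-p(g)\rangle=\mathbb E\langle g,\nabla M(g)\rangle$. Convexity gives $M(\sigma g)\ge M(g)+(\sigma-1)\langle g,\nabla M(g)\rangle$. ∎

### 4.2 Averaging offline policies

A bound on the trace of one such matrix says nothing about its determinant. For an average of matrices it does. Let $\varphi(\mu)=\mu-1-\log\mu$, which is nonnegative and decreasing on $(0,1]$, and put $\varphi(0)=\infty$.

**Lemma 4.** *Let $(P_a)_{0<a<1}$ be a measurable family of symmetric matrices with $0\preceq P_a\preceq I$, and let $P=\int_0^1P_a\,da$. Then*
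$$\operatorname{Tr}\varphi(P)\le\int_0^1\operatorname{Tr}(I-P_a)\Big(\frac1a-1\Big)\,da .$$

*Proof.* Let $v$ be a unit eigenvector of $P$ with eigenvalue $\mu$. The function $b(a)=v^\top(I-P_a)v$ takes values in $[0,1]$ and has integral $1-\mu$. The weight $1/a-1$ is decreasing, so among all such functions the indicator of $[\mu,1]$ has the smallest weighted integral. Thus
$$\int_0^1b(a)\Big(\frac1a-1\Big)da\ \ge\ \int_\mu^1\Big(\frac1a-1\Big)da=\varphi(\mu).$$
Sum over an orthonormal eigenbasis of $P$. ∎

We apply this to offline policies for dilated costs. Throughout the paper we use the dilation factors
$$s(a)=\tfrac32a^{1/3},\qquad\text{which satisfy}\qquad\int_0^1\frac{da}{s(a)}=1,\qquad da=\tfrac89s^2\,ds,\qquad\frac{da}a=3\,\frac{ds}s .$$

**Proposition 5.** *Let $F$ be a cost functional, let $\theta:(0,1)\to(0,\infty)$ be continuous, and put $G_a=\theta(a)F_{s(a)}$. Let $\sigma>1$ and suppose that $\int_0^1\mathrm{OFF}^\sigma(G_a)\,da/a<\infty$. Then*
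$$\mathrm{ON}(F)\le\int_0^1\max\Big\{1,\frac1{s(a)\theta(a)}\Big\}\mathrm{OFF}(G_a)\,da+\int_0^1\frac{\mathrm{OFF}^\sigma(G_a)-\mathrm{OFF}(G_a)}{\sigma-1}\Big(\frac1a-1\Big)da. \tag{5}$$

*Proof.* Suppose first that $F=f\circ\pi$ is simple. Let $p_a$ and $M_a$ be the proximal map and the envelope of $y\mapsto\theta(a)f(s(a)y)$. Both are jointly continuous in $a$ and $x$, and $p_a(0)=0$. Define
$$\Psi(x)=\int_0^1p_a(x)\,da .$$
Then $\Psi$ is a 1-Lipschitz gradient of a convex function, and $\nabla\Psi=\int_0^1\nabla p_a\,da$ almost everywhere.

Apply Jensen's inequality to $f$ with the probability measure $da/s(a)$, and to the squared norm with the measure $da$. This gives
$$f(\Psi(x))+\tfrac12|\Psi(x)-x|^2\le\int_0^1\Big[\frac{f(s(a)p_a(x))}{s(a)}+\tfrac12|p_a(x)-x|^2\Big]da\le\int_0^1\max\Big\{1,\frac1{s(a)\theta(a)}\Big\}M_a(x)\,da. \tag{6}$$

For $0<\varepsilon<1$, the map $\Psi_\varepsilon(x)=(1-\varepsilon)\Psi(x)+\varepsilon x$ is a bi-Lipschitz bijection of $\mathbb R^D$. Changing variables,
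$$\mathbb E\,e^{-f(g)}=\mathbb E\exp\Big(-f(\Psi_\varepsilon(g))-\tfrac12|\Psi_\varepsilon(g)|^2+\tfrac12|g|^2+\log\det\nabla\Psi_\varepsilon(g)\Big).$$
We have $\frac12|\Psi_\varepsilon(g)|^2-\frac12|g|^2=\frac12|\Psi_\varepsilon(g)-g|^2+\langle g,\Psi_\varepsilon(g)-g\rangle$. By integration by parts, the last term has mean $\mathbb E\operatorname{Tr}(\nabla\Psi_\varepsilon(g)-I)$. Jensen's inequality therefore yields
$$\mathrm{ON}(F)\le\mathbb E\Big[f(\Psi_\varepsilon(g))+\tfrac12|\Psi_\varepsilon(g)-g|^2+\operatorname{Tr}\varphi(\nabla\Psi_\varepsilon(g))\Big].$$
Since $\varphi$ is decreasing, $\operatorname{Tr}\varphi(\nabla\Psi_\varepsilon)\le\operatorname{Tr}\varphi(\nabla\Psi)$. Let $\varepsilon\to0$. Bound the first two terms by (6), and the third by Lemma 4 followed by Lemma 3. This proves (5) for simple $F$.

For general $F$, apply this to the approximations of Lemma 2. The first integral converges monotonically. The integrands of the second are nonnegative by Lemma 3 and are at most $\mathrm{OFF}^\sigma(G_a)/((\sigma-1)a)$, so dominated convergence applies. ∎

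## 5 The cost of the optimal online policy

We can now express the online cost in terms of offline costs alone.

**Theorem 6.** *Let $F$ be a cost functional.*

1. *We have $\displaystyle\mathrm{ON}(F)\le19\int_0^2\mathrm{OFF}(F_s)\,\frac{ds}s$.*
2. *If $F$ is even, then $\displaystyle\mathrm{ON}(F)\ge\frac23\int_0^1\mathrm{OFF}(F_s)\,\frac{ds}s$.*
3. *If $F$ is quadratic, then $\displaystyle\mathrm{ON}(F)=2\int_0^1\mathrm{OFF}(F_s)\,\frac{ds}s$.*

Part 3 is the classical linear relation between filtering and smoothing, written for control. We record it for later use.

*Proof.* For part 1 we may assume that the integral is finite. Use Proposition 5 with $\theta=1$ and $\sigma=4/3$. Since $\frac89s^2\max\{1,1/s\}\le3/s$ on $(0,3/2]$, the first term of (5) is at most $3\int_0^{3/2}\mathrm{OFF}(F_s)\,ds/s$. By (4), the integrability hypothesis holds and the second term is at most
$$\frac{16}3\int_0^1\mathrm{OFF}(F_{2a^{1/3}})\,\frac{da}a=16\int_0^2\mathrm{OFF}(F_s)\,\frac{ds}s .$$

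For part 2, Lemma 2 lets us assume that $F=f\circ\pi$ is simple and even. Let $\nu$ be the probability measure on $\mathbb R^D$ with density proportional to $e^{-f(y)-|y|^2/2}$. Differentiating (3) and integrating by parts,
$$\Delta:=\frac d{ds}\mathrm{ON}(F_s)\Big|_{s=1}=\int\langle\nabla f(y),y\rangle\,d\nu=D-\int|y|^2d\nu .$$
Convexity and $f(0)=0$ give $\int f\,d\nu\le\Delta$.

The contraction theorem of Caffarelli (2000) states that $\nu$ is the law of $S(g)$, where $S$ is a 1-Lipschitz gradient of a convex function. Since $f$ is even, $\mathbb ES(g)=0$. The Gaussian Poincaré inequality and $0\preceq\nabla S\preceq I$ give
$$\mathbb E|S(g)|^2\le\mathbb E\operatorname{Tr}\big(\nabla S(g)^2\big)\le\mathbb E\operatorname{Tr}\nabla S(g)=\mathbb E\langle g,S(g)\rangle .$$
Hence $\mathbb E|S(g)-g|^2\le D-\mathbb E|S(g)|^2=\Delta$. Using $S$ as an offline policy shows that $\mathrm{OFF}(F)\le\frac32\Delta$. The same argument applied to $F_s$ gives $\mathrm{OFF}(F_s)\le\frac32s\frac d{ds}\mathrm{ON}(F_s)$. Divide by $s$ and integrate over $(0,1)$.

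For part 3, let $q_i$ be the squared singular values of the Hilbert–Schmidt operator $\mathcal L|_{\mathcal H}$. Both problems split into independent scalar problems, and
$$\mathrm{ON}(F)=\frac12\sum_i\log(1+q_i),\qquad\mathrm{OFF}(F_s)=\frac12\sum_i\frac{s^2q_i}{1+s^2q_i}.$$
Integrate term by term. ∎

## 6 Prophet inequalities

To compare the online cost with a single offline cost, we need to know how quickly the costs decay as $s\to0$. This is where the dynamics enter.

We first note a property of even state costs. By the inequality of Anderson (1955), translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. Hence $\mathbb E\exp(-\int_0^TV(x_t)\,dt)$, computed along the uncontrolled system, is largest when the initial state is zero. By (3) and the Markov property, $\mathrm{ON}_T(V)$ is superadditive in $T$. Therefore
$$J_{\rm on}(V)=\lim_{T\to\infty}\frac{\mathrm{ON}_T(V)}T=\sup_{T>0}\frac{\mathrm{ON}_T(V)}T\qquad(V\text{ even}). \tag{7}$$

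### 6.1 Chains of integrators

A *chain of $r$ integrators* in $\mathbb R^d$ has state $(y,\dot y,\dots,y^{(r-1)})$ and dynamics $dy^{(r-1)}_t=u_t\,dt+dW_t$. For $r=1$ we steer a Brownian particle, and for $r=2$ we apply a force to a randomly forced mass.

**Theorem 7.** *Consider a chain of $r$ integrators in $\mathbb R^d$ with state cost $V(y)$. Assume that $V:\mathbb R^d\to[0,\infty]$ is convex, lower semicontinuous and finite near the origin, with $V(0)=0$. Then*
$$J_{\rm off}(V)\le J_{\rm on}(V)\le10\,r\,J_{\rm off}(V).$$
*For $V(y)=\frac12|y|^2$ both costs are positive and finite, and $J_{\rm on}(V)=2r\,J_{\rm off}(V)$.*

*Proof.* The left inequality is immediate. Write $O(T)=\mathrm{OFF}_T(V)$ and $J=J_{\rm off}(V)$, and assume that $J<\infty$.

We claim that $O(t)/t$ is bounded. Choose $\delta,c>0$ such that $V\le c$ on the ball of radius $\delta$. By (3) and Markov's inequality, the uncontrolled position $y$ satisfies
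$$O(t)\le\mathrm{ON}_t(V)\le ct-\log\Pr\Big(\sup_{\tau\le t}|y_\tau|\le\delta\Big)\le c't$$
for small $t$ and some constant $c'$. For large $t$ the claim follows from $J<\infty$. It holds in between because $O$ is nondecreasing.

Next we use Brownian scaling. The map $\omega\mapsto(\sqrt\tau\,\omega_{t/\tau})_{t\le\tau T}$ preserves Wiener measure and control energy. It multiplies time by $\tau$ and position by $\tau^{r-1/2}$. Put $k=2/(2r-1)\in(0,2]$, and let $F$ be the cost functional for the horizon $T$. Taking $\tau=s^k$ and then using (4), we obtain
$$\mathrm{OFF}(s^kF_s)=O(s^kT),\qquad\mathrm{OFF}^\sigma(s^kF_s)\le\sigma^2\,O\big((\sigma s)^kT\big). \tag{8}$$

Apply Proposition 5 with $\theta(a)=s(a)^k$. Its hypothesis holds because $O(t)/t$ is bounded. We have $(1/a-1)\,da=w(s)\,ds/s$, where $w(s)=3\big(1-(2s/3)^3\big)_+$. Insert (8), and change variables from $\sigma s$ to $s$ in the term that contains $\sigma s$. This gives
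$$\mathrm{ON}_T(V)\le\int_0^{3/2}\max\{1,s^{-1-k}\}\,O(s^kT)\,\tfrac89s^2\,ds+\int_0^\infty O(s^kT)\,\frac{\sigma^2w(s/\sigma)-w(s)}{\sigma-1}\,\frac{ds}s .$$

Both weights are nonnegative, since $w$ is nonincreasing. Moreover $O(s^kT)/T$ is at most a constant times $s^k$, and its upper limit as $T\to\infty$ is $s^kJ$. By the reverse Fatou lemma,
$$J_{\rm on}(V)\le J\int_0^{3/2}\max\{s^k,s^{-1}\}\,\tfrac89s^2\,ds+J\,\frac{\sigma^{2+k}-1}{\sigma-1}\cdot\frac{9\,(3/2)^k}{k(k+3)} .$$
The first integral is largest at $k=2$, where it equals $291/180<1.7$. In the second term let $\sigma\downarrow1$ and use $(2+k)/k=2r$. Its coefficient becomes $18r\,(3/2)^k/(k+3)$. The factor $(3/2)^k/(k+3)$ increases with $k$, so this coefficient is at most $8.1r$. Hence $J_{\rm on}(V)\le(8.1r+1.7)J\le10rJ$.

Now let $V(y)=\frac12|y|^2$. The online cost is finite by standard LQR theory and positive by (7). Scaling gives $\mathrm{OFF}(F_s)=O(s^{1/r}T)$, so part 3 of Theorem 6 becomes
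$$\mathrm{ON}_T(V)=2r\int_0^TO(t)\,\frac{dt}t .$$
This implies $J_{\rm on}(V)\le2rJ$. For $\beta>1$ it also implies $2r\,O(T)\log\beta\le\mathrm{ON}_{\beta T}(V)-\mathrm{ON}_T(V)$. By (7), we get $2rJ\log\beta\le(\beta-1)J_{\rm on}(V)$. Let $\beta\downarrow1$. ∎

As an example, take $r=1$ and let $V$ be the constraint $y\in K$, where $K$ is a convex body with the origin in its interior. By (3), $J_{\rm on}$ is the first Dirichlet eigenvalue $\lambda_1(K)$ of the operator $-\frac12\nabla^2$. So the least power with which a clairvoyant can confine a Brownian particle to $K$ lies between $\lambda_1(K)/10$ and $\lambda_1(K)$, in every dimension.

The theorem also extends to input noise with covariance $I\preceq\Sigma\preceq\kappa I$, with the factor $10r\kappa^2$. Adding independent noise cannot lower either optimal cost, since the control can be averaged over the added noise. Indexing the costs by the covariance and using (8), we get
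$$J_{\rm on}^{\Sigma}\le J_{\rm on}^{\kappa I}\le10rJ_{\rm off}^{\kappa I}\le10r\kappa^2J_{\rm off}^{I}\le10r\kappa^2J_{\rm off}^{\Sigma}.$$

### 6.2 The discrete-time random walk

Consider $x_{t+1}=x_t+u_t+w_t$ with $x_0=0$, where the $w_t$ are independent standard Gaussian vectors in $\mathbb R^d$. The cost is $\sum_{t=0}^{T-1}\big(V(x_{t+1})+\frac12|u_t|^2\big)$.

As in smoothed online optimization, the online controller sees $w_t$ before choosing $u_t$. Without this convention it could not satisfy any bounded constraint. Let $\widehat J_{\rm on}$ and $\widehat J_{\rm off}$ denote the average costs, defined as in Section 3.1.

**Theorem 8.** *For every $d$ and every even, convex, lower semicontinuous $V:\mathbb R^d\to[0,\infty]$ with $V(0)=0$, we have $\widehat J_{\rm on}(V)\le120\,\widehat J_{\rm off}(V)$.*

*Proof.* Let $U(y)=\min_z[V(z)+2|z-y|^2]$. This function is finite, even and convex, and $0\le U\le V$. We compare with the continuous-time problem with $r=1$ and state cost $U$.

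*Online costs.* Take a continuous-time policy $h$ on $[0,T]$, adapted to $W$, and let $y=W+h$. Choose $\tau\in[0,1]$ such that
$$\mathbb E\sum_{t=1}^TU(y_{t-\tau})\le\mathbb E\int_0^TU(y_t)\,dt.$$
Extend $W$ to negative times, with $h=0$ there, and identify $w_t$ with $W_{t+1-\tau}-W_{t-\tau}$. After seeing $w_t$, the discrete controller can simulate $y$ up to time $t+1-\tau$ by sampling Brownian bridges.

For $t\ge1$, it steers $x_t$ to the minimizer $z$ in the definition of $U(y_{t-\tau})$. Put $\delta_t=x_t-y_{t-\tau}$ for $t\ge0$, so that $\mathbb E|\delta_0|^2\le d$. Then $u_t=h_{t+1-\tau}-h_{t-\tau}+\delta_{t+1}-\delta_t$, and so
$$\tfrac12|u_t|^2\le|h_{t+1-\tau}-h_{t-\tau}|^2+2|\delta_{t+1}|^2+2|\delta_t|^2 .$$
Summing over $t$, the expected discrete cost is at most twice the expected continuous cost, plus $2d$. Hence $\widehat J_{\rm on}(V)\le2J_{\rm on}(U)$.

*Offline costs.* Take the optimal discrete offline solution for $w_t=W_{t+1}-W_t$, and hold the control $u_t$ constant on $[t,t+1]$. For $0\le\tau\le1$ we then have
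$$y_{t+\tau}=(1-\tau)x_t+\tau x_{t+1}+\xi_{t,\tau},$$
where $\xi_{t,\tau}$ is a centered Gaussian vector with covariance $\tau(1-\tau)I\preceq I/4$. By convexity,
$$\mathbb E\,U(y_{t+\tau}/2)\le\tfrac12\,\mathbb E\big[(1-\tau)V(x_t)+\tau V(x_{t+1})\big]+\tfrac12\,\mathbb E\,U(w_t/2).$$
Take $z=(x_{t+1}-x_t)/2$ in the definition of $U$. Since $V$ is even,
$$U(w_t/2)\le\tfrac12V(x_{t+1})+\tfrac12V(x_t)+\tfrac12|u_t|^2.$$
Integrate over $\tau$, sum over $t$, and add the control energy. This gives $J_{\rm off}(U_{1/2})\le\frac32\widehat J_{\rm off}(V)$. By (8), we also have $J_{\rm off}(U)\le J_{\rm off}(4U)=4J_{\rm off}(U_{1/2})$.

Combining these bounds with Theorem 7 gives the factor $2\cdot10\cdot4\cdot\frac32=120$. ∎

### 6.3 General linear systems

A general system has no scaling symmetry, and we use the finite dimension of its state instead. Let $\alpha\ge0$ be the positive part of the largest real part of an eigenvalue of $A$.

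**Theorem 9.** *There is a universal constant $C$ with the following property. For every system (1) with $n$ states, and every even state cost $V$ which is finite near the origin,*
$$J_{\rm on}(V)\le Cn\log(2n)\,J_{\rm off}(V_2)+Cn\alpha .$$
*In any bound of this form, the coefficient of $J_{\rm off}(V_2)$ must be at least $n$, and the additive term must be at least $n\alpha$.*

If $V(2x)\le cV(x)$ for some $c\ge1$ and all $x$, as for powers of a norm, then $J_{\rm off}(V_2)\le cJ_{\rm off}(V)$. In that case the two policies are compared on the same cost.

Restricting the system to its reachable subspace increases neither $n$ nor $\alpha$. We may therefore assume that the Gramian $\Gamma_L=\int_0^Le^{At}BB^\top e^{A^\top t}dt$ is positive definite for $L>0$. Put
$$\mathcal E(L)=\frac d{dL}\log\det\Gamma_L=\operatorname{Tr}\big(B^\top e^{A^\top L}\Gamma_L^{-1}e^{AL}B\big).$$
For a bounded trajectory $z$ with bounded support, define
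$$\|z\|_V=\inf\Big\{R>0:\int V(z_t/R)\,dt\le1\Big\},\qquad\text{and put}\qquad b(t)=\mathbb E\big\|x[W]\mathbf 1_{[0,t]}\big\|_V .$$
This is a seminorm. It is invariant under time shifts, and it does not increase when $z$ is restricted to an interval. On a fixed interval it is bounded by a multiple of the supremum norm, because $V$ is finite near zero. In particular $b(t)<\infty$.

The first lemma constructs a cheap online policy for a heavily dilated cost.

**Lemma 10.** *If $L,s>0$ satisfy $4s\,b(2L)\big(1+2\sqrt{L\mathcal E(L)}\big)\le1$, then $J_{\rm on}(V_s)\le4/L+3\mathcal E(L)$.*

*Proof.* Let $K(t)=-B^\top e^{A^\top(L-t)}\Gamma_L^{-1}e^{AL}B$ for $t\in[0,L]$, and $K(t)=0$ otherwise. This is the minimum-energy input which cancels an input impulse within time $L$, and $\int\|K(t)\|_F^2\,dt=\mathcal E(L)$.

For a path $\omega$ on $[0,L]$, held constant afterwards, define the causal control $u[\omega]_t=\int_0^{t}K(t-\tau)\,d\omega_\tau$. Let $z[\omega]$ be the state produced by $\omega$ and $u[\omega]$ together. Both $u[\omega]$ and $z[\omega]$ vanish after time $2L$. For Brownian $\omega$, we have $\mathbb E\int|u[\omega]_t|^2dt=L\mathcal E(L)$.

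We bound the two parts of $z[\omega]$ by Jensen's inequality. Conditioning $W$ on its values up to time $L$ gives $\mathbb E\|x[\omega]\mathbf 1_{[0,2L]}\|_V\le b(2L)$. For deterministic $h\in\mathcal H$, conditioning $W$ on the Wiener integral of $\dot h$ gives $\|x[h]\mathbf 1_{[0,2L]}\|_V\le\sqrt{\pi/2}\,|h|\,b(2L)$. Hence
$$\mathbb E\|z[\omega]\|_V\le b(2L)\big(1+2\sqrt{L\mathcal E(L)}\big)\le\frac1{4s}.$$
The event $\mathcal A=\{\omega:\|z[\omega]\|_V\le1/(2s)\}$ therefore has Wiener measure at least $1/2$.

Divide time into blocks of length $L$. In block $j$, use Theorem 1 to add an adapted drift $v^j$ so that noise plus drift, denoted $\omega^j$, has the law of Brownian motion conditioned on $\mathcal A$. Then $\mathbb E\int|v^j|^2\le2\log2$. Apply in addition the control $u[\omega^j]$, shifted to the start of the block. The conditioned law has density at most 2, so $\mathbb E\int|u[\omega^j]|^2\le2L\mathcal E(L)$.

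At any time at most three of these controls are active. The expected control cost per block is thus at most $\frac32\big(2\log2+2L\mathcal E(L)\big)\le3+3L\mathcal E(L)$.

The state is the sum of the shifted trajectories $z[\omega^j]$, at most two of which are active at once. Each satisfies $\int V(2s\,z[\omega^j]_t)\,dt\le1$. By convexity, the cost $V_s$ contributes at most 1 per block. Dividing by $L$ proves the lemma. ∎

The second lemma bounds $\mathcal E$ and $b$. It is an extrapolation estimate in the spirit of Turán's inequality for exponential sums.

**Lemma 11.** *For every $L_0>0$ there is $L\in[L_0,2L_0]$ with $\mathcal E(L)\le6n^2/L_0+4n\alpha$. Moreover, for every $\eta>0$ and every integer $N\ge1$,*
$$b(Nn\eta)\le(Nn)^2(2eN)^n\,e^{\alpha Nn\eta}\;b\big((n+1)\eta\big).$$

*Proof.* The eigenvalues $\mu_1,\dots,\mu_n$ of $e^{A\eta}$ have modulus at most $\rho=e^{\alpha\eta}$, and $\rho\ge1$. By Newton's interpolation formula, the remainder of $\zeta^k$ modulo the characteristic polynomial of $e^{A\eta}$ is $\sum_{j<n}d_j\prod_{i\le j}(\zeta-\mu_i)$. Here $d_j$ is the sum of the $\binom kj$ monomials of degree $k-j$ in $\mu_1,\dots,\mu_{j+1}$. The remainder has real coefficients. By the Cayley–Hamilton theorem, for $0\le k\le Nn$,
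$$e^{Ak\eta}=\sum_{j<n}c_{kj}e^{Aj\eta},\qquad\sum_{j<n}|c_{kj}|\le\sum_{j<n}\binom kj\rho^{k-j}(2\rho)^j\le(2eN)^ne^{\alpha k\eta}. \tag{9}$$

Take $\eta=L_0/n$ and $N=2$. Since $\Gamma_{l\eta}=\sum_{k<l}e^{Ak\eta}\Gamma_\eta e^{A^\top k\eta}$, the bound (9) gives
$$\Gamma_{2L_0}\preceq2n(4e)^{2n}e^{4\alpha L_0}\,\Gamma_{L_0}.$$
Hence $\log\det\Gamma_{2L_0}-\log\det\Gamma_{L_0}\le6n^2+4n\alpha L_0$. The mean value theorem gives the first claim.

For the second claim, cut $[0,Nn\eta]$ into intervals of length $\eta$. Then $x[W]$ is a sum of at most $(Nn)^2$ pieces, each of which is the response on one interval to the noise in one interval. Up to a time shift, each piece is distributed either as $x[W]\mathbf 1_{[0,\eta]}$ or as
$$z_k(t)=e^{At}e^{Ak\eta}\,x[W]_\eta\qquad(0\le t\le\eta)$$
for some $k<Nn$. Conditioning on the noise in the first interval shows that $\mathbb E\|z_j\|_V\le b((n+1)\eta)$ for $j<n$. By (9), we have $z_k=\sum_{j<n}c_{kj}z_j$. The triangle inequality completes the proof. ∎

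*Proof of Theorem 9.* Write $\lambda=J_{\rm on}(V)$, and assume that $J_{\rm off}(V_2)<\infty$.

Fix $s\in(0,1]$ and split the integral in part 1 of Theorem 6 at $s$. Above $s$, bound the offline cost by its value at 2. Below $s$, apply part 2 to $F_s$. Dividing by $T$ and taking upper limits gives
$$\lambda\le19\log(2/s)\,J_{\rm off}(V_2)+29\,J_{\rm on}(V_s). \tag{10}$$
Lemma 10 shows that $J_{\rm on}(V_s)<\infty$ for small $s$, so $\lambda<\infty$. If $\lambda\le1500n\alpha$ there is nothing to prove, so assume that $\lambda>1500n\alpha$. We will find $s\ge(2n)^{-Cn}$ with $J_{\rm on}(V_s)\le\lambda/58$.

Put $\eta=1/\lambda$, and let $F$ be the cost functional for the horizon $(n+1)\eta$. By (3) and (7), we have $\mathbb Ee^{-F(W)}\ge e^{-(n+1)}$. Hence
$$\Pr\big(F(W)\le n+2\big)\ge e^{-(n+1)}-e^{-(n+2)}\ge e^{-(n+2)}.$$
On this event, convexity gives $\|x[W]\mathbf 1_{[0,(n+1)\eta]}\|_V\le n+2$.

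We now use the small-ball inequality of Latała (1999). It implies that $\Pr(\|X\|\le t\,\mathbb E\|X\|)\le Ct$ for all $t>0$, for every centered Gaussian vector $X$ in a separable Banach space and every continuous seminorm with $\mathbb E\|X\|>0$. It follows that
$$b\big((n+1)\eta\big)\le C(n+2)e^{n+2}.$$

Take $L_0=3000n^2/\lambda$, and let $L$ be given by Lemma 11. Since $n\alpha<\lambda/1500$,
$$\frac4L+3\mathcal E(L)\le\frac{22\lambda}{3000}+\frac{12\lambda}{1500}\le\frac\lambda{58},\qquad L\mathcal E(L)\le28n^2 .$$
Take $N=12000n$. Then $Nn\eta=4L_0\ge2L$ and $\alpha Nn\eta\le8n$, so Lemma 11 gives $b(2L)\le(2n)^{Cn}$. After enlarging $C$, Lemma 10 applies with $s=(2n)^{-Cn}$ and gives $J_{\rm on}(V_s)\le\lambda/58$. Substituting into (10),
$$\lambda\le Cn\log(2n)\,J_{\rm off}(V_2)+\lambda/2 .$$
This proves the upper bound.

For the first lower bound, take a chain of $n$ scalar integrators with $V=y^2/2$. Here $\alpha=0$. By Theorem 7 and the scaling used in its proof,
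$$J_{\rm off}(V_2)=2^{1/n}J_{\rm off}(V)\le J_{\rm on}(V)/n.$$

For the second, take $A=\alpha I$, $B=I$ and $V(x)=\frac\varepsilon2|x|^2$. The scalar Riccati equation gives $J_{\rm on}(V_s)=\frac n2\big(\alpha+\sqrt{\alpha^2+\varepsilon s^2}\big)$, so $J_{\rm on}(V)\ge n\alpha$. On the other hand, part 3 of Theorem 6 gives
$$2\log2\cdot J_{\rm off}(V_2)\le J_{\rm on}(V_4)-J_{\rm on}(V_2),$$
and the right side tends to zero as $\varepsilon\to0$. ∎
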